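# Exponential Quantum Query Speedup for Sparsifying Bounded-Rank Hypergraphs from Cut and Energy Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Known quantum algorithms for hypergraph sparsification read the list of hyperedges and achieve at most a quadratic speedup. We show that the saving in queries becomes exponential when the hypergraph is accessed through its cut function or its energy. Consider a hypergraph with $n$ vertices, fixed rank $r$, and positive integer weights of total at most $W$. With $(\log(nW)/\varepsilon)^{O_r(1)}$ quantum cut queries, our algorithm outputs a hypergraph with $O_r(n\log n/\varepsilon^2)$ hyperedges that preserves every cut within a factor $1\pm\varepsilon$. With the same number of quantum energy queries, it preserves the energy of every real vector. Classical algorithms need $\Omega(n/\log n)$ queries for either task. The output need not be a subgraph of the input, which is unavoidable for cut queries, and we do not bound the classical computation between queries. As applications, we obtain the same query bound for approximating mincuts, $s$-$t$ mincuts, max-cuts and minmax partitions of such hypergraphs.

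## 1 Introduction

A sparsifier is a small substitute for a large network, accurate on exponentially many tests at once. Apers and de Wolf (2022) showed that a quantum computer can sparsify a graph with $n$ vertices and $m$ edges in time $\widetilde O(\sqrt{mn}/\varepsilon)$. Liu, Gao, Ji and Ying (2025) extended this speedup to hypergraphs. For constant rank these bounds are optimal, so access to the list of hyperedges cannot give more than a quadratic advantage.

There is a second standard way to present a network, inherited from submodular optimization: the algorithm names a cut and is told its weight. Lee, Santha and Zhang (2021) found that polylogarithmically many *quantum* cut queries reveal the connected components of a graph. The components only tell us which cuts have weight zero. Moreover, the known techniques use the fact that a graph's cut function is a quadratic form, which fails for hypergraphs. This leads to our question:

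> *Can polylogarithmically many quantum evaluations of a hypergraph's cut function, or of its energy, determine all of its values within a factor $1\pm\varepsilon$?*

We prove that they can, for every fixed rank and polynomially bounded integer weights.

**Hypergraph Sparsification.** Soma and Yoshida (2019) introduced spectral sparsifiers of hypergraphs. Lee (2023) and Jambulapati, Liu and Sidford (2023) showed that $O(n\log n\log r/\varepsilon^2)$ hyperedges suffice.

Much less is known under oracle access. Chen, Khanna and Nagda (2021) built cut sparsifiers with polynomially many queries, using an additional oracle that samples hyperedges. They observed that cut queries alone cannot identify any hyperedge: the six pairs and the four triples of a four-element set have the same cut function. Chakrabarty and Liao (2026) obtained connectivity certificates from classical cut queries for restricted classes of hypergraphs.

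*Table 1: Related results under oracle access. Weights are polynomially bounded.*

| Reference | Input | Oracle | Output | Queries |
|---|---|---|---|---|
| Rubinstein et al. (2018) | Unweighted graph | Classical cut | Cut sparsifier | $\widetilde O(n/\varepsilon^2)$ |
| Jambulapati, Shiragur, Sidford (2018) | Graph | Laplacian–vector product | Spectral approximation | $\widetilde O(1)$ for fixed $\varepsilon$ |
| Lee, Santha, Zhang (2021) | Graph | Quantum cut | Components | $\widetilde O(1)$ |
| Chakrabarty, Liao (2026) | Fixed rank, even hyperedges | Classical cut | $k$-connectivity certificate | $\widetilde O(kn)$ |
| This work | Fixed rank | Quantum cut | Cut sparsifier | $(\log n/\varepsilon)^{O(1)}$ |
| This work | Fixed rank | Quantum energy | Spectral sparsifier | $(\log n/\varepsilon)^{O(1)}$ |

**Main Results.** In view of the example above, a sparsifier in this paper is not required to be a subgraph.

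**Theorem 1.1** (Informal version of Theorem 4.4). *Fix $r$. Let $H$ have $n$ vertices, rank at most $r$, and positive integer weights of total at most $W$. With unrestricted classical computation, $(\log(nW)/\varepsilon)^{O(1)}$ quantum cut queries suffice to find an $\varepsilon$-cut sparsifier of $H$ with $O(n\log n/\varepsilon^2)$ hyperedges. The same number of quantum energy queries suffices for an $\varepsilon$-spectral sparsifier of that size.*

For constant $\varepsilon$ and polynomial $W$, this is exponentially fewer queries than any classical algorithm needs (Remark 4.5). Some bound on the rank is necessary (Remark 4.6). Each quantum circuit we use prepares a uniform superposition, makes $O(1)$ queries, and measures its qubits individually. No QRAM is needed.

Our oracles differ from that of Liu et al., and our classical processing includes exhaustive search. We therefore do not improve their running time.

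**Techniques.** A few quantum queries estimate the gradient of a nonnegative tensor associated with $H$. For graphs this is a matrix–vector product, and spectral methods apply. For higher-order tensors we need a replacement. Theorem 3.3 shows that polylogarithmically many approximate gradients determine the weight of every box in a tensor, with error proportional to the total degree of the vertices of that box.

To prove it, we sort the entries by their codegrees. Each class has a critical vertex-sampling rate. Slightly above this rate, sampling still preserves optimization problems over the class. Yet every surviving entry contains a group of coordinates that one of them determines up to polylogarithmically many choices. Merging that group lowers the order of the tensor, so the sample can be learned by induction. We use the samples to find a box on which the current hypothesis is wrong, and correct the hypothesis by online learning.

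To obtain multiplicative error, we decompose the hypergraph into pieces that satisfy Poincaré inequalities. An oracle does not let us delete the hyperedges already handled. We instead cover the remaining ones by a few rectangles whose total weight decreases geometrically.

**Related Works.** The closest earlier results are the matrix recovery theorem of Jambulapati, Shiragur and Sidford (2018) and the simulation of matrix–vector products by Lee, Santha and Zhang (2021). Together they essentially give the graph case of Theorem 1.1, and also the cut case in rank three, where every cut function is that of a graph. Our contribution is the theorem for all fixed ranks. Apers et al. (2022) computed exact edge connectivity of simple graphs with $\widetilde O(\sqrt n)$ quantum cut queries. Jiang and Peng (2026) studied quantum triangle cut sparsification.

Several ingredients adapt known ideas:

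- Reading a gradient from phases goes back to Bernstein and Vazirani (1997) and Jordan (2005).
- Our entry estimators adapt those of Charikar et al. (2002) and Andoni et al. (2011).
- Our error measure is a local form of the cut norm of Frieze and Kannan (1999). Enumerating assignments on a vertex sample follows Goldreich et al. (1998) and Feige and Schechtman (2002).
- Our codegree condition resembles the one used for hypergraph containers (Saxton and Thomason, 2015), and our moment bound is of the type in Kim and Vu (2000).
- Passing from additive to multiplicative error through expanders follows Spielman and Teng (2011) and Kapralov et al. (2021). Schild (2019) related Schur complements to Cheeger's inequality. Gradually refining a crude Laplacian follows Li, Miller and Peng (2013).

## 2 Preliminaries

### 2.1 Notation

We write $[k]=\{1,\dots,k\}$, $1_X$ for the indicator vector of $X$, and $x\circ y$ for the entrywise product. For a set $A$, let $x^A=\prod_{v\in A}x_v$. For vertex weights $d$, let $d(X)=\sum_{v\in X}d_v$. Constants in $O(\cdot)$, including those in exponents, may depend on the rank $r$ or the tensor order $R$. "With high probability" means with probability $1-O(1/n)$.

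### 2.2 Hypergraph Sparsification

A hypergraph $H=(V,E,w)$ of rank at most $r$ has hyperedges of sizes between $2$ and $r$ and nonnegative weights. We put $w_A=0$ for $A\notin E$.

**Definition 2.1** (Energy). For $x\in\mathbb R^V$, let $Q_A(x)=\max_{u,v\in A}(x_u-x_v)^2$ and $Q_H(x)=\sum_e w_eQ_e(x)$. The weight of the cut $X\subseteq V$ is $Q_H(1_X)$.

**Definition 2.2** (Sparsifier). A hypergraph $\widetilde H$ on $V$ is an *$\varepsilon$-spectral sparsifier* of $H$ if $|Q_{\widetilde H}(x)-Q_H(x)|\le\varepsilon Q_H(x)$ for all $x\in\mathbb R^V$. It is an *$\varepsilon$-cut sparsifier* if this holds for all $x\in\{0,1\}^V$.

**Theorem 2.3** (Lee, 2023; Jambulapati, Liu and Sidford, 2023). *Every weighted hypergraph of rank $r$ has a reweighted subgraph with $O(n\log n\log r/\varepsilon^2)$ hyperedges that is an $\varepsilon$-spectral sparsifier.*

For disjoint $X,Y$, let $M_H(X,Y)$ be the weight of the hyperedges meeting both sets. Checking each hyperedge separately gives
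$$2M_H(X,Y)=Q_H(1_X-1_Y)-Q_H(1_X)-Q_H(1_Y).\tag{1}$$
For weights $c$ on subsets of $V$, the *clique Laplacian* $L_c$ is defined by $x^\top L_cx=\sum_Ac_A\sum_{\{u,v\}\subseteq A}(x_u-x_v)^2$.

### 2.3 Quantum Computing and Query Access

The input has positive integer weights of total at most $W$, and $n,r,W$ are known. A query applies the unitary
$$|x\rangle|b\rangle\mapsto|x\rangle|b\oplus Q_H(x)\rangle.$$
The *cut oracle* accepts $x\in\{0,1\}^V$, and the *energy oracle* accepts $x\in\{-1,0,1\}^V$. We count only queries.

## 3 Learning a Tensor from Gradient Queries

This section is classical. A *tensor* $T$ of order $R$ assigns a real number $T_e$ to each $e\in U_1\times\dots\times U_R$. The *modes* $U_a$ are disjoint, and we identify a tuple with the set of its coordinates. For $J\subseteq[R]$, write $U_J=\bigcup_{a\in J}U_a$ and $e_J=(e_a)_{a\in J}$, and call $e_J$ a *$J$-tuple*. Let $U=U_{[R]}$ and
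$$T(x)=\sum_eT_ex^e,\qquad \deg_T(A)=\sum_{e\supseteq A}|T_e|,\qquad \|T\|_1=\sum_e|T_e|.$$

**Definition 3.1** (Gradient Query). Let $T\ge0$. A *gradient query* of precision $\gamma$ and range $b$ submits $x\in\mathbb R_{\ge0}^U$ whose nonzero entries lie in $[e^{-b},e^b]$. It receives any vector $g$ with $|g_v-\partial_vT(x)|\le\gamma\,\partial_vT(x)$ for all $v\in U$.

**Definition 3.2** (Spread Tensor). A tensor $D$ is *$(K,q)$-spread* if $\deg_D(A)\le Kq^{|A|-1}$ for every nonempty $A$.

Our goal is to learn a marginal of $T$ after an arbitrary known mask has been applied.

**Algorithm 1** $\mathsf{LocalLearn}(T,\mu,I,\varepsilon)$

1. If $|I|=1$, estimate the coefficients directly (Proposition B.1).
2. Split vertices until all degrees in $U_I$ are at most one. Up to a small remainder, the target is then a sum of $(2,q)$-spread tensors $S^q$, for $q=1,\frac12,\frac14,\dots$
3. For each $q$, maintain a hypothesis for $S^q$ and repeat the following steps.
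   - Learn random restrictions of $S^q$ by recursive calls with smaller $I$ (Proposition B.2).
   - Use them to find a test on which the hypothesis is wrong (Proposition B.3).
   - Update the hypothesis (Proposition B.4).
4. Return the sum of the hypotheses.

**Theorem 3.3** (Local Tensor Learning). *Fix $R$. Let $T\ge0$ have order $R$, and let $N\ge|U|+\|T\|_1$ be known. Let $\mu$ be a known tensor with entries in $[0,1]$, let $\emptyset\ne I\subseteq[R]$, and put*
$$S(x)=\sum_e\mu_eT_e\,x^{e_I}.$$
*For $\varepsilon,\delta\in(0,1/2)$, let $\ell=\log(N/(\varepsilon\delta))$. A randomized algorithm makes $(\ell/\varepsilon)^{O(1)}$ gradient queries to $T$, of precision $(\varepsilon/\ell)^{O(1)}$ and range $O(\ell)$. With probability at least $1-\delta$, it outputs a tensor $\widetilde S$ such that*
$$|\widetilde S(x)-S(x)|\le\varepsilon\sum_{v\in U_I}\lceil\deg_T(v)\rceil\,|x_v|\qquad\text{for all }x\in[-1,1]^{U_I}.$$

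The proof is in Appendix B.

## 4 Quantum Hypergraph Sparsification

We apply Theorem 3.3 to auxiliary weights that the oracle determines.

**Definition 4.1** (Profile). For nonempty $A\subseteq V$, let
$$c_A=\sum_{e\supseteq A}w_e\quad\text{(energy oracle)},\qquad c_A=\sum_{e\supseteq A}w_e+(-1)^{|A|}w_A\quad\text{(cut oracle)}.$$
For $2\le j\le r$, the tensor $T_j$ on $j$ copies of $V$ has entry $c_{\{v_1,\dots,v_j\}}$ at each tuple of distinct vertices, and zero elsewhere. For $2\le i\le j\le r$, let
$$Q_{i,j}(c;x)=\sum_{|A|=j}c_A\sum_{B\subseteq A,\ |B|=i}Q_B(x).$$

The $c_A$ are nonnegative integers of total $O(W)$. The next proposition is the only quantum step.

**Proposition 4.2** (Quantum Gradient Estimation). *With either oracle, a gradient query to $T_j$ of precision $\gamma\le1/2$ and range $b\ge1$ can be answered with probability $1-\delta$ using $(b\log(nW/\delta)/\gamma)^{O(1)}$ quantum queries. Classically, $n$ times as many queries suffice.*

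**Proposition 4.3** (Refinement). *Suppose a graph Laplacian $L\succeq L_c$ is known. With $(\log(nW/\delta)/\varepsilon)^{O(1)}$ quantum queries, a procedure $\mathsf{Refine}(L,\varepsilon)$ finds weights $\widetilde c\ge0$ such that, with probability $1-\delta$,*
$$|Q_{i,j}(\widetilde c;x)-Q_{i,j}(c;x)|\le\varepsilon\,x^\top Lx\qquad\text{for all }x\in\mathbb R^V,\ 2\le i\le j\le r.$$

**Algorithm 2** $\mathsf{OracleSparsify}(H,\varepsilon)$

1. Let $L$ be the Laplacian of the complete graph with edge weights $\Theta(W)$.
2. Repeat $O(\log(nW))$ times: $\widetilde c\gets\mathsf{Refine}(L,1/(4r))$, then $L\gets L_{\widetilde c}+L/4$.
3. Read off the components of $H$ from $L$, delete the edges of $L$ between them, and double $L$.
4. Set $\widetilde c\gets\mathsf{Refine}(L,\Theta(\varepsilon))$.
5. Find a hypergraph whose values agree approximately with those predicted by $\widetilde c$, and apply Theorem 2.3 to it.

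**Theorem 4.4** (Quantum Hypergraph Sparsification from Value Queries). *Fix $r\ge2$ and let $\varepsilon\in(0,1/2)$. Let $H$ have $n$ vertices, rank at most $r$, and positive integer weights of total at most $W$. There is a quantum algorithm that makes $(\log(nW)/\varepsilon)^{O(1)}$ queries and outputs a hypergraph $\widetilde H$ of rank at most $r$ with $O(n\log n/\varepsilon^2)$ hyperedges. With high probability:*

1. *given the cut oracle, $\widetilde H$ is an $\varepsilon$-cut sparsifier of $H$;*
2. *given the energy oracle, $\widetilde H$ is an $\varepsilon$-spectral sparsifier of $H$.*

Both propositions and the theorem are proved in Appendix C.

*Remark 4.5.* A sparsifier determines whether the input is connected. Even for unweighted graphs, this takes $\Omega(n/\log n)$ randomized cut queries (Babai et al., 1986; see Lee, Santha and Zhang, 2021). The bound extends to energy queries, since for graphs $Q_H(1_X-1_Y)=2Q_H(1_X)+2Q_H(1_Y)-Q_H(1_{X\cup Y})$. Conversely, the classical part of Proposition 4.2 gives Theorem 4.4 with $n(\log(nW)/\varepsilon)^{O(1)}$ classical queries.

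*Remark 4.6.* Rank $r$ requires $\Omega(\sqrt r)$ quantum queries. Let $|V|=r$, and let the only hyperedge be $V\setminus\{i\}$ for an unknown $i$. Its energy differs from $Q_V(x)$ only if $i$ is the unique maximizer or the unique minimizer of $x$. Each query can thus be simulated with $O(1)$ queries to a search oracle for $i$. A sparsifier reveals $i$, so the search lower bound of Bennett et al. (1997) applies.

## 5 Applications

Throughout this section, $H$ satisfies the assumptions of Theorem 4.4. Once an $\varepsilon/3$-cut sparsifier is known, cut problems can be solved on it with no further queries.

**Corollary 5.1** (Mincut and Related Problems). *With high probability, $(\log(nW)/\varepsilon)^{O(1)}$ quantum cut queries give solutions within a factor $1+\varepsilon$ of optimal to all of the following at once: mincut, $s$-$t$ mincut for every pair $s,t$, max-cut, sparsest cut, and minmax $k$-partition for every $k$.*

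The last problem minimizes $\max_iQ_H(1_{X_i})$ over partitions into $k$ nonempty parts. Liu et al. (2025) asked about quantum speedups for it and for $k$-cut, which minimizes the weight of the hyperedges not contained in one part.

**Corollary 5.2** ($k$-Cut). *With high probability, $(k\log(nW)/\varepsilon)^{O(1)}$ quantum energy queries give a $(1+\varepsilon)$-approximate minimum $k$-cut.*

*Proof.* Count each hyperedge at the first part that it meets. The value of a partition is then
$$\sum_i\big(M_H(X_{\le i},X_{>i})-M_H(X_{<i},X_{>i})\big).$$
By (1), this is a combination of $O(k)$ energies with bounded coefficients. Each energy is at most four times the value of the partition. A spectral sparsifier of accuracy $\Theta(\varepsilon/k)$ therefore suffices. ∎

## 6 Conclusion and Future Works

For fixed rank and accuracy and polynomially bounded integer weights, polylogarithmically many quantum value queries determine a hypergraph sparsifier. Three questions remain.

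- Can the classical computation be made polynomial without increasing the number of queries?
- The exponent in our bound grows with $r$. Is a bound $f(r)(\log(nW)/\varepsilon)^{C}$ possible with an absolute constant $C$?
- How many quantum energy queries are needed if the output must be a reweighted subgraph?

## A Useful Properties of Tensors and Laplacians

Let $\ell$ be as in Theorem 3.3. We call an event *negligible* if its probability can be made at most $e^{-C\ell}$, for any constant $C$, at a cost polynomial in $C$. The proof excludes only $(C\ell/\varepsilon)^{O(1)}$ such events, so their total probability is at most $\delta$ for large $C$.

**Lemma A.1** (Entry Estimates). *Let $T\ge0$ and $o\in J\subseteq[R]$. Let $z\ge0$ be a vector on $U_{J\setminus\{o\}}$ of range $O(\ell)$. For $v\in U_o$, put*
$$m_J(v)=\sum_{J\text{-tuples }A\ni v}\deg_T(A)\,z^{A\setminus v}.$$
*One gradient query estimates all $m_J(v)$ to its relative precision. Outside a negligible event, $O(\ell/\gamma^2)$ queries of precision $\gamma/2$ estimate every summand of every $m_J(v)$ within $\gamma m_J(v)$.*

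*Proof.* Extend $z$ by ones, so that $m_J(v)=\partial_vT(z)$. Let $\sigma$ consist of independent random signs on $U_{J\setminus\{o\}}$ and ones elsewhere. The variable $\sigma^{A\setminus v}\partial_vT(\sigma\circ z)$ has mean $\deg_T(A)z^{A\setminus v}$ and absolute value at most $m_J(v)$. Splitting each mode into its positive and negative parts evaluates it within $\gamma m_J(v)/2$, using at most $2^R$ queries. Average independent repetitions, and apply Hoeffding's inequality and a union bound over $A$. ∎

**Lemma A.2** (Sampling a Spread Tensor). *Let $D$ be $(K,q)$-spread, of order $k\ge2$, on at most $N$ vertices, and let $q\le p\le1$. Let $y$ have independent coordinates, each either identically $1$ or distributed as $\mathrm{Bernoulli}(p)/p$.*

1. *Outside a negligible event, $\partial_v|D|(y)\le K\Lambda$ for all $v$. Here $\Lambda=O(\ell^k)$, and $|D|$ is the entrywise absolute value.*
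2. *If $\|x\|_\infty\le1$, then for each mode $a$,*
$$\sum_{v\in U_a}\operatorname{Var}\big(\partial_vD(y\circ x)\big)\le2^kK^2(q/p)\|x\|_1.$$

*Proof.* Let $Z=\partial_v|D|(y)$, and let $P$ be a monomial in $y$ with variable set $B\not\ni v$. Since $\mathbb E[Py^{f\setminus v}]\le p^{-|f\cap B|}\,\mathbb EP$, we have
$$\mathbb E[PZ]\le\mathbb EP\sum_{A\subseteq B,\ |A|<k}\deg_D(A\cup\{v\})\,p^{-|A|}\le K(|B|+1)^k\,\mathbb EP.$$
Induction gives $\mathbb EZ^t\le(K(kt)^k)^t$. Markov's inequality with $t=\Theta(\ell)$ proves the first claim.

The covariance of $y^{f\setminus v}$ and $y^{f'\setminus v}$ is zero if $f\cap f'=\{v\}$. Otherwise it lies in $[0,p^{1-|f\cap f'|}]$. Grouping $f'$ by its intersection with $f$ bounds the variance at $v$ by
$$2^kK(q/p)\sum_{f\ni v}|D_f|\,|x^{f\setminus v}|.$$
Now sum over $v\in U_a$, bound $|x^{f\setminus v}|$ by its factor in one other mode, and use $\deg_D(u)\le K$. ∎

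**Lemma A.3** (Regret Bound; see Shalev-Shwartz, 2012). *Let $\mathcal K\subset\mathbb R^m$ be a known nonempty compact convex subset of an $\ell_1$-ball of radius $\rho$. For each horizon $h$, a deterministic rule chooses $u_t\in\mathcal K$ from $g_1,\dots,g_{t-1}$ so that*
$$\sum_{t\le h}\langle g_t,u-u_t\rangle\le O\big(\rho\sqrt{h\log(2m)}\big)$$
*for every $u\in\mathcal K$ and every sequence with $\|g_t\|_\infty\le1$.*

This is the bound for follow-the-regularized-leader with the entropy regularizer. To apply it, write the points of the ball as $u_0+\rho(a-b)$, where $(a,b)$ is a probability vector.

**Lemma A.4** (Soft Expander Decomposition). *Let $L$ be a graph Laplacian on $V$, let $0\ne d\in\mathbb R_{\ge0}^V$, and let $\phi\in(0,1)$. There are vectors $z_i\ge0$ with $\sum_iz_i=1_V$ and the following properties. Define disjoint clusters $C_i=\{v:z_i(v)>1/2\}$ and the core $Z=\{v:\max_iz_i(v)\ge3/4\}$. Then*
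$$\sum_iz_i^\top Lz_i\le\phi\,d(V),\qquad d(V\setminus Z)\le4\phi\,d(V),$$
*and for all $x\in\mathbb R^V$,*
$$\sum_i\min_{a\in\mathbb R}\sum_{v\in C_i}d_v(x_v-a)^2\le O(\phi^{-2}\log^2n)\,x^\top Lx.\tag{2}$$

*Proof.* Let $d'_v=d_v+d(V)/n$, $D=\operatorname{diag}(d')$ and $P=(L+D)^{-1}D$. The matrix $L+D$ is strictly diagonally dominant with nonpositive off-diagonal entries. Hence $P$ is entrywise nonnegative, and $P1_V=1_V$. So $A=DP$ is the adjacency matrix of an undirected graph with loops and degrees $d'$. Its Laplacian $L_A=D-A$ satisfies
$$x^\top L_Ax=\min_z\big(z^\top Lz+(z-x)^\top D(z-x)\big),$$
with minimizer $z=Px$. Therefore $(Px)^\top L(Px)\le x^\top L_Ax\le x^\top Lx$.

Put $\psi=\phi/(4\log_2(2n))$. Starting from $\{V\}$, split a part into $X,Y$ whenever $A(X,Y)<\psi\min\{d'(X),d'(Y)\}$. Each vertex is on the lighter side at most $\log_2(2n)$ times. The final parts $B_i$ thus satisfy $\sum_iA(B_i,V\setminus B_i)\le\phi\,d(V)$.

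Set $z_i=P1_{B_i}$. The first claim follows from $z_i^\top Lz_i\le A(B_i,V\setminus B_i)$. The second follows from $\sum_{v\in B_i}d'_v(1-z_i(v))=A(B_i,V\setminus B_i)$.

Let $a_i$ be the $d'$-weighted mean of $x$ on $B_i$. Apply Cheeger's inequality within each part, adding loops to preserve degrees. It gives $\sum_i\sum_{u\in B_i}d'_u(x_u-a_i)^2\le2\psi^{-2}x^\top L_Ax$. Since $d'_vz_i(v)=\sum_{u\in B_i}A_{vu}$,
$$\sum_{i,v}d'_vz_i(v)(x_v-a_i)^2\le2\sum_{v,u}A_{vu}(x_v-x_u)^2+2\sum_i\sum_{u\in B_i}d'_u(x_u-a_i)^2\le8\psi^{-2}x^\top Lx.$$
This implies (2), because $z_i>1/2$ on $C_i$. ∎

## B Proof of Theorem 3.3

We use induction on $k=|I|$, and may assume $I=[k]$. It suffices to obtain error $O(\varepsilon)$ for small $\varepsilon$.

When a subroutine fails, we analyze the run in which its output is replaced by a correct one. This run agrees with the actual one outside negligible events. In particular, we never condition the random samples on success.

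### B.1 One mode

**Proposition B.1.** *Theorem 3.3 holds for $k=1$.*

*Proof.* The same queries will serve all $v\in U_1$. Vertices of degree zero are recognized by one query. Fix $v$ with $d=\deg_T(v)>0$. It suffices to estimate $\theta=d^{-1}\sum_{e\ni v}\mu_eT_e$ within $O(\varepsilon)$.

Draw independent uniform $\xi_u\in(0,1)$ for $u\notin U_1$. For $e\ni v$, define
$$h_i(e)=\frac{\deg_T(e_{[i]})}{\xi_{e_2}\cdots\xi_{e_i}},\qquad Y_\lambda=\sum_{e\ni v}\mu_e\,\mathbf 1\big[h_i(e)\ge\lambda h_{i-1}(e)\text{ for }2\le i\le R\big].$$
Note that $h_1(e)=d$, so tuples with $T_e=0$ are never counted. For the other tuples, the $i$-th condition reads $\xi_{e_i}\le\pi_i/\lambda$, where $\pi_i=\deg_T(e_{[i]})/\deg_T(e_{[i-1]})$. Since $\prod_i\pi_i=T_e/d$, we get $\mathbb EY_{1\pm3\varepsilon}=\theta\pm O(\varepsilon)$.

For $\lambda\ge1/2$, the number of surviving one-step extensions of a surviving prefix is a sum of independent indicators with mean at most $2$. Its second moment is at most $6$. Cauchy–Schwarz at each level gives $\mathbb EY_\lambda^2\le6^R$. Hence truncating $Y_\lambda$ at $1/\varepsilon$ changes its mean by $O(\varepsilon)$.

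Apply Lemma A.1 for each $J=[i]$, with $o=1$, $\gamma=\varepsilon^3/\ell^R$ and $z_u=\min\{1/\xi_u,N/\varepsilon^2\}$. We have $\mathbb Ez_u=O(\ell)$. So with probability $1-O(\varepsilon^2)$, no $z_u$ is truncated and every $m_{[i]}(v)$ is at most $d\ell^R/\varepsilon^2$. On this event we obtain estimates with $|\widehat h_i(e)-h_i(e)|\le\varepsilon d$.

Let $\widehat Y$ be the sum of $\mu_e$ over the tuples $e\ni v$ with $\widehat h_1(e)\le\dots\le\widehat h_R(e)$. On the same event, and for $\varepsilon\le1/6$,
$$Y_{1+3\varepsilon}\le\widehat Y\le Y_{1-3\varepsilon}.$$
Thus $\min\{\widehat Y,1/\varepsilon\}$ always lies between two functions of $\xi$ that take values in $[0,1/\varepsilon]$ and have means $\theta\pm O(\varepsilon)$. By Hoeffding's inequality, averaging $O(\ell/\varepsilon^4)$ repetitions suffices. ∎

### B.2 Reduction to spread tensors

From now on $k\ge2$.

**Splitting vertices.** A query of precision $1/2$ gives integers $b_v$ with $\deg_T(v)\le b_v\le3\lceil\deg_T(v)\rceil$. Replace each $v\in U_I$ by $b_v$ copies, divide each entry of $T$ equally among its copies, and copy the mask.

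The new polynomial is $T$ evaluated at the averages over copies. So one query to $T$ simulates a query to the new tensor, and the range grows by $O(\ell)$. Giving all copies of $v$ the value $x_v$ recovers $S(x)$. After enlarging $N$ by a constant factor, we may therefore assume that $\deg_T(v)\le1$ on $U_I$, and aim for error $\varepsilon\|x\|_1$.

**Sorting by codegree.** For an $I$-tuple $f$, put
$$\kappa_q(f)=\max_{A\subseteq f,\ |A|\ge2}\frac{\deg_T(A)}{q^{|A|-1}},\qquad\theta_q(f)=\chi(\kappa_q(f))-\chi(\kappa_{q/2}(f)),$$
where $\chi(t)=\min\{1,\max\{0,2-t\}\}$. Then $\theta_q(f)\in[0,1]$, and
$$\theta_q(f)>0\quad\Longrightarrow\quad\kappa_q(f)<2\ \text{ and }\ \kappa_{q/2}(f)>1.\tag{3}$$
In particular, $S^q=\theta_q\circ S$ is $(2,q)$-spread.

Let $q$ run through $1,\frac12,\dots,q_0$, where $q_0$ is the first value at most $\varepsilon/(2N)$. Since $\kappa_1\le1$, the sum of the $\theta_q$ telescopes to $1-\chi(\kappa_{q_0/2})$. The remainder $S-\sum_qS^q$ is thus supported on tuples whose pairs all have $\deg_T<q_0$. Its vertex degrees are at most $Nq_0\le\varepsilon/2$, so it contributes at most $\varepsilon\|x\|_1/2$.

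It remains to learn each of the $O(\ell)$ tensors $S^q$. Fix $q$. All accuracy parameters below are at least $(\varepsilon/\ell)^{O(1)}$.

### B.3 Learning a random restriction

An *$(a,p)$-sample* is a vector $y$ on $U_I$ that equals $1$ on $U_a$ and has independent $\mathrm{Bernoulli}(p)/p$ coordinates elsewhere. We write $\beta(x)=\sum_v\beta_v|x_v|$.

**Proposition B.2** (Views). *Let $q\le p\le1$ and $\gamma\in(0,1)$, and draw a fresh $(a,p)$-sample $y$. With $(\ell p/(q\gamma))^{O(1)}$ queries we can compute a tensor $\Phi$ and a vector $\beta\ge0$ such that, outside a negligible event,*
$$|\Phi(x)-S^q(y\circ x)|\le\beta(x)\qquad\text{for all }x\in[-1,1]^{U_I}.$$
*Given any history preceding the draw of $y$, we have $\mathbb E\beta_v\le\gamma$ for every $v$. The value $\Phi(x)$ depends only on the coordinates in the support of $y$.*

We call $(y,\Phi,\beta)$ a *view*.

*Proof.* Let $\eta=\gamma/24$ and $b=12\cdot2^k\Lambda/\gamma$. For each $J\subseteq I$ with $|J|\ge2$, fix $o(J)\in J$, choosing $o(J)=a$ whenever $a\in J$. The *owner* of a $J$-tuple is its coordinate in mode $o(J)$.

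Estimate the quantities $m_J(v)$ of Lemma A.1, with $z=y$ and $o=o(J)$, to precision $1/2$. Call $v$ *bad* if one of its estimates exceeds $b/2$, and *good* otherwise. A good vertex has all $m_J(v)\le b$, and a bad vertex has some $m_J(v)>b/3$. Each $m_J(v)$ has mean at most one and is independent of $y_v$. Therefore
$$\mathbb E\big[y_v\mathbf 1[v\text{ is bad}]\big]\le3\cdot2^k/b.\tag{4}$$

*Estimating $\theta_q$.* Call $A$ *visible* if $y^A\ne0$ and its owner $v$ is good. In that case $y^{A\setminus v}=p^{1-|A|}$. Lemma A.1, with accuracy $\eta(q/2p)^k/b$, then gives nonnegative estimates of $\deg_T(A)$ within $\eta(q/2)^{|A|-1}$, for all visible $A$.

Let $F$ be the set of $I$-tuples that have $y^f\ne0$ and contain no bad vertex. On $F$, define $\widehat\theta$ by substituting these estimates into the formula for $\theta_q$. Then $\widehat\theta\in[0,1]$ and $|\widehat\theta-\theta_q|\le2\eta$ on $F$. Set $\widehat\theta=0$ off $F$.

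*Lowering the order.* Call a visible $A$ *heavy* if its estimate exceeds $(q/2)^{|A|-1}$. A heavy $J$-tuple contributes at least $\frac12(q/2p)^k$ to the sum $m_J(v)\le b$ of its owner. So each $v$ owns at most $h=\lceil2b(2p/q)^k\rceil$ heavy $J$-tuples. List them as $A_{J,1}(v),A_{J,2}(v),\dots$

As in (3), every $f$ with $\widehat\theta(f)>0$ contains a heavy tuple. Assign $f$ to one pair $(J,i)$ for which $f_J=A_{J,i}(f_{o(J)})$. For each of these at most $2^kh$ pairs, apply the induction hypothesis with accuracy $\eta/(2^kh)$ to
$$T'_e=T_e\,y^{e_I},\qquad\mu'_e=\mu_e\,\widehat\theta(e_I)\,\mathbf 1[e_I\text{ is assigned to }(J,i)],\qquad I'=(I\setminus J)\cup\{o(J)\}.$$
The mask is known and $|I'|<k$. Queries to $T'$ are rescaled queries to $T$. Since $1/p\le1/q_0=O(N/\varepsilon)$, the logarithmic parameter and the ranges remain $O(\ell)$.

Given $x$, define $x'$ on $U_{I'}$ as follows. For $v\in U_{o(J)}$, put $x'_v=x^{A_{J,i}(v)}$, or zero if that tuple does not exist. Elsewhere put $x'_v=x_v$. Then $|x'_v|\le|x_v|$, and $(x')^{e_{I'}}=x^{e_I}$ whenever $\mu'_e\ne0$. Evaluate each learned tensor at its $x'$ and add the results. This defines $\Phi$, with
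$$|\Phi(x)-(\widehat\theta\circ S)(y\circ x)|\le\eta\sum_v\lceil\deg_{T'}(v)\rceil|x_v|.$$

*The error bound.* Replacing $\widehat\theta$ by $\theta_q$ on $F$ costs at most $2\eta\sum_v\deg_{T'}(v)|x_v|$. Off $F$ it costs at most $\sum_{v\text{ bad}}|x_v|\,y_v\,\partial_vS^q(y)$, where $\partial_vS^q(y)\le2\Lambda$ by Lemma A.2.

One further query gives integers $d'_v$ with $\deg_{T'}(v)\le d'_v\le3\deg_{T'}(v)+1$. We may therefore take
$$\beta_v=3\eta d'_v+2\Lambda y_v\mathbf 1[v\text{ is bad}].$$
Since $\mathbb E\deg_{T'}(v)\le1$, inequality (4) gives $\mathbb E\beta_v\le\gamma$. Finally, zeroing the coordinates outside the support of $y$ before evaluating $\Phi$ preserves the error bound. ∎

### B.4 Finding a violated test

Let $\mathcal X_s$ be the set of vectors in $\{0,\pm1\}^{U_I}$ with at most $s$ nonzero entries in each mode.

**Proposition B.3** (Search). *Let $S'$ be known, and suppose $D=S^q-S'$ is $(K,q)$-spread, where $1\le K=O(\ell)$. For $\tau\ge0$, an integer $s\ge1$ and $\gamma\in(0,1)$, put*
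$$\operatorname{val}(x)=D(x)-\tau\|x\|_1,\qquad\mathrm{OPT}=\max_{x\in\mathcal X_s}\operatorname{val}(x).$$
*With $(\ell/\gamma)^{O(1)}$ queries we can find $x\in\mathcal X_s$ and a number $\lambda$ such that, outside a negligible event,*
$$\mathrm{OPT}-\gamma s\le\lambda\le\operatorname{val}(x).$$

*Proof.* It suffices to achieve error $O(\gamma s)$. The bound on pair degrees gives $|D(x)|\le Kqs^2$ on $\mathcal X_s$. If $Kqs\le\gamma$, return $x=0$ and $\lambda=0$. Otherwise, for a large constant $C$, set
$$p_1=\min\{1,qK^2/\gamma^2\},\qquad p_2=\min\{1,C\ell p_1K^2\Lambda^2/\gamma^2\}.$$
Then $p_1s\ge1$ and $p_2/q\le(\ell/\gamma)^{O(1)}$.

For $a=1,\dots,k$ in turn, take a view $(y^{(a)},\Phi_a,\beta_a)$ from an $(a,p_1)$-sample. Then take a view $(y^{(0)},\Phi_0,\beta_0)$ from a $(1,p_2)$-sample. Define
$$\operatorname{val}_a(x)=D(y^{(a)}\circ x)-\tau\|x\|_1,\qquad F_a(x)=\Phi_a(x)-S'(y^{(a)}\circ x)-\tau\|x\|_1-\beta_a(x).$$
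The function $F_a$ is known, and
$$\operatorname{val}_a(x)-2\beta_a(x)\le F_a(x)\le\operatorname{val}_a(x).\tag{5}$$

*Candidates.* For $a\ge1$, fix $x$ outside $U_a$. Maximize $F_a$ over the assignments to $U_a$ with at most $s$ nonzero entries, breaking ties by a fixed rule. The maximizer depends on $x$ only through its *seed* $\sigma$, the restriction of $x$ to $\operatorname{supp}(y^{(a)})\setminus U_a$. Denote the maximizer by $z_a(\sigma)$.

Let $\mathcal C\subseteq\mathcal X_s$ consist of all vectors $(z_1(\sigma_1),\dots,z_k(\sigma_k))$ in which each seed has at most $10k^2p_1s$ nonzero entries. Then $\log|\mathcal C|=O(\ell p_1s)$.

*Some candidate is good.* Let $x^{(0)}$ attain $\mathrm{OPT}$. Obtain $x^{(a)}$ from $x^{(a-1)}$ by the above maximization in mode $a$. The vector $x^{(a-1)}$ is determined before $y^{(a)}$ is drawn. By (5) and multilinearity,
$$\mathbb E\operatorname{val}_a(x^{(a)})\ge\mathbb EF_a(x^{(a-1)})\ge\mathbb E\operatorname{val}(x^{(a-1)})-2k\gamma s.$$
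For $v\in U_a$, let $Z_v=\partial_vD(y^{(a)}\circ x^{(a-1)})-\partial_vD(x^{(a-1)})$. Then
$$\operatorname{val}_a(x^{(a)})-\operatorname{val}(x^{(a)})=\sum_{v\in U_a}x^{(a)}_vZ_v\le\sqrt s\,\|Z\|_2.$$
If $p_1=1$ then $Z=0$. Otherwise Lemma A.2 gives $\mathbb E\|Z\|_2^2=O(\gamma^2s)$. So the nonnegative variable $\mathrm{OPT}-\operatorname{val}(x^{(k)})$ has mean $O(\gamma s)$.

Each seed used has expected size at most $kp_1s$, and $\mathbb E\beta_0(x^{(k)})\le k\gamma s$. By Markov's inequality, with probability at least $0.7$,
$$x^{(k)}\in\mathcal C,\qquad\operatorname{val}(x^{(k)})\ge\mathrm{OPT}-O(\gamma s),\qquad\beta_0(x^{(k)})=O(\gamma s).\tag{6}$$

*The last view evaluates all candidates.* We claim that outside a negligible event,
$$|\operatorname{val}_0(x)-\operatorname{val}(x)|\le k\gamma s\qquad\text{for all }x\in\mathcal C.\tag{7}$$
This is trivial if $p_2=1$. Otherwise, let $\bar y_a$ agree with $y^{(0)}$ on $U_{[a]}$ and equal one elsewhere. For $2\le a\le k$,
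$$D(\bar y_a\circ x)-D(\bar y_{a-1}\circ x)=\sum_{v\in U_a}(y^{(0)}_v-1)\,x_v\,\partial_vD(\bar y_{a-1}\circ x).$$
By Lemma A.2, these derivatives are bounded by $K\Lambda$ in absolute value for all $x$ simultaneously, outside a negligible event determined by $\bar y_{a-1}$. Condition on $\mathcal C$ and on such a $\bar y_{a-1}$.

The sum has at most $s$ independent centered terms. Each is bounded by $K\Lambda/p_2$ and has variance at most $K^2\Lambda^2/p_2$. By Bernstein's inequality, its absolute value exceeds $\gamma s$ with probability at most
$$2\exp\big(-\gamma^2p_2s/(3K^2\Lambda^2)\big)=2\exp(-C\ell p_1s/3).$$
A union bound over $\mathcal C$ and $a$ proves (7).

Return a maximizer $x$ of $F_0$ over $\mathcal C$, together with $\lambda=F_0(x)-k\gamma s$. By (5) and (7), $\lambda\le\operatorname{val}(x)$. If (6) also holds, then $\lambda\ge\mathrm{OPT}-O(\gamma s)$. Repeat the procedure $O(\ell)$ times and keep the output with the largest $\lambda$. ∎

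### B.5 Correcting the hypothesis

**Proposition B.4.** *For $\alpha\in(0,1)$, $(\ell/\alpha)^{O(1)}$ queries suffice to find $\widetilde S^q$ such that, outside a negligible event,*
$$|S^q(x)-\widetilde S^q(x)|\le O(\ell\alpha)\|x\|_1\qquad\text{for all }x\in[-1,1]^{U_I}.$$

*Proof.* We construct $(2i,q)$-spread tensors $S_i$ satisfying
$$(S^q-S_i)(x)\le2i\alpha\|x\|_1+N/2^i\qquad\text{for all }x\in\{0,\pm1\}^{U_I}.\tag{8}$$
Start with $S_0=0$. Given $S_i$, write $\tau=2i\alpha$, $M=N/2^i$ and $D=S^q-S_i$, and suppose $M>\alpha$.

*A small correction exists.* Take a maximal family of vectors $x_1,x_2,\dots\in\{0,\pm1\}^{U_I}$ with disjoint supports and $D(x_j)>(\tau+\alpha)\|x_j\|_1$. Let $B$ be the union of their supports.

Independently for each $j$, choose $k$ uniformly random signs conditioned on having product one. Multiply the $k$ modes of $x_j$ by these signs, and let $x$ be the sum of the resulting vectors. Terms of $D(x)$ that mix different $j$ have mean zero, so $\mathbb ED(x)=\sum_jD(x_j)$. By (8), $(\tau+\alpha)|B|\le\tau|B|+M$, that is, $|B|\le M/\alpha$.

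Let $S^*$ equal $S^q$ on tuples meeting $B$, and $S_i$ on all others. By maximality of the family,
$$(S^q-S^*)(x)=D(x\circ1_{U_I\setminus B})\le(\tau+\alpha)\|x\|_1.$$
The algorithm does not know $B$ or $S^*$. It does know that $S^*$ belongs to the convex set
$$\mathcal K=\{S':S'\text{ is }(2i+2,q)\text{-spread and }\|S'-S_i\|_1\le\rho\},\qquad\rho=(2i+2)M/\alpha.$$

*Learning the correction.* For $S'\in\mathcal K$ and $x\in\{0,\pm1\}^{U_I}$,
$$\operatorname{val}(x):=(S^q-S')(x)-(\tau+2\alpha)\|x\|_1\le(S^*-S')(x)-\alpha\|x\|_1\le2\rho-\alpha\|x\|_1.\tag{9}$$
Since $\operatorname{val}(0)=0$, the maximum is attained in $\mathcal X_s$ for $s=\lceil2\rho/\alpha\rceil$.

Choose $S'$ by the rule of Lemma A.3. Run Proposition B.3 on this function $\operatorname{val}$, with $K=2i+4$ and $\gamma=M/(4s)=\Omega(\alpha^2/\ell)$. There are two outcomes.

- If $\lambda\le M/4$, then $\max\operatorname{val}\le M/2$. So $S_{i+1}=S'$ satisfies (8).
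- Otherwise (9) gives $(S^*-S')(x)>M/4$. Pass the vector $g=(x^f)_f$ to the rule and continue.

By Lemma A.3, the second outcome occurs only $O(\ell\rho^2/M^2)=O(\ell^3/\alpha^2)$ times.

After $O(\ell)$ values of $i$, we have $N/2^i\le\alpha$. Then (8) gives $(S^q-S_i)(x)\le(2i+1)\alpha\|x\|_1$ on $\{0,\pm1\}^{U_I}$. Negating one mode gives the same bound for the absolute value. For general $x\in[-1,1]^{U_I}$, round each $x_v$ independently to $\operatorname{sign}(x_v)$ with probability $|x_v|$ and to zero otherwise, and take expectations. ∎

*Proof of Theorem 3.3.* Proposition B.1 is the base case. For $k\ge2$, apply Proposition B.4 to each $S^q$, with $\alpha$ a small constant multiple of $\varepsilon/\ell^2$, and add the outputs. Including the remainder from Section B.2, the error is at most $\varepsilon\|x\|_1$.

This makes $(\ell/\varepsilon)^{O(1)}$ direct queries and recursive calls. Each call has accuracy $(\varepsilon/\ell)^{O(1)}$ and logarithmic parameter $O(\ell)$. The recursion has depth at most $R$, so the stated bounds follow. ∎

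## C Proof of Theorem 4.4

For the energy oracle, let $g(X)$ be the weight of the hyperedges meeting $X$. For the cut oracle, let $g(X)=Q_H(1_X)$, which is that weight minus $\sum_{e\subseteq X}w_e$. In both cases, inclusion–exclusion gives
$$g(X)=\sum_{\emptyset\ne A\subseteq X}(-1)^{|A|+1}c_A.\tag{10}$$
Both profiles satisfy $\sum_{e\supsetneq A}w_e\le c_A\le2\sum_{e\supseteq A}w_e$. Consequently,
$$\sum_{A'\supseteq A}c_{A'}\le2^{r+2}c_A,\qquad x^\top L_cx\le O(1)\,Q_H(x).\tag{11}$$

### C.1 Proof of Proposition 4.2

Round the nonzero entries of the query to powers of $1+\Theta(\gamma)$. By multilinearity, the gradient becomes a nonnegative combination of $(b/\gamma)^{O(1)}$ gradients at indicator vectors. By symmetry, it thus suffices to estimate, for given sets $Y_2,\dots,Y_j$ and all $v$, the integers
$$G_v=\sum_{v_2\in Y_2,\dots,v_j\in Y_j}(T_j)_{v,v_2,\dots,v_j}\in[0,O(W)]$$
with relative error $O(\gamma)$. We may assume that $\gamma$ is sufficiently small.

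**A computable function.** For disjoint $X_1,\dots,X_j$, let $X_J=\bigcup_{a\in J}X_a$ and
$$h(X_1,\dots,X_j)=\sum_{J\subseteq[j]}(-1)^{|J|+1}g(X_J)=\sum_{\substack{A\subseteq X_{[j]}\\A\text{ meets every }X_a}}(-1)^{|A|+j}c_A.$$
The second equality follows from (10).

With the cut oracle, $h$ costs $O(1)$ queries. The same holds for the energy oracle. Indeed, $g(X\cup Y)=g(X)+g(Y)-M_H(X,Y)$ for disjoint sets, so (1) computes $g(X_J)-\sum_{a\in J}g(X_a)$. The omitted terms $g(X_a)$ cancel in $h$, because $j\ge2$.

**A random derivative.** Label the vertices independently. Each label in $[j]$ has probability $\gamma$, and otherwise the vertex is unlabelled. Let $X_1$ be the set of vertices labelled $1$. For $a\ge2$, let $X_a$ be the set of vertices of $Y_a$ labelled $a$. For $X\subseteq X_1$ and $v\in X_1$, put
$$\Delta_v(X)=h(X\cup\{v\},X_2,\dots,X_j)-h(X\setminus\{v\},X_2,\dots,X_j).$$
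Put $\Delta_v=0$ for $v\notin X_1$.

Every set $A$ contributing to $\Delta_v$ contains a tuple counted in $G_v$. So (11) gives $|\Delta_v|=O(G_v)$ always. The terms with $|A|=j$ do not depend on $X$, and their sum has mean $\gamma^jG_v$. Every other term needs a correctly labelled tuple and at least one more labelled vertex. By (11) again, however $X$ is chosen,
$$\mathbb E\Delta_v(X)=\gamma^jG_v\,(1\pm O(\gamma)).\tag{12}$$
Classically, $O(n)$ queries compute all $\Delta_v(\emptyset)$, and averaging proves the classical claim.

**The quantum estimator.** For a real $\theta$, use $O(1)$ queries to prepare
$$2^{-|X_1|/2}\sum_{X\subseteq X_1}e^{\mathrm i\theta h(X,X_2,\dots,X_j)}\,|X\rangle.$$
Measure each qubit in the Pauli-$Y$ basis. Let $o_v\in\{\pm1\}$ be the outcome at $v\in X_1$, and set $o_v=0$ otherwise.

The reduced state of qubit $v$ is the uniform mixture over $X$ of the states $(|0\rangle+e^{\mathrm i\theta\Delta_v(X)}|1\rangle)/\sqrt2$. Hence $\mathbb Eo_v=\mathbb E\sin(\theta\Delta_v(X))$. If $\theta G_v\le\gamma^j$, then (12) and $|\sin t-t|\le|t|^3$ give
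$$\gamma^{-j}\,\mathbb Eo_v=\theta G_v\pm O(\gamma^{j+1}).$$
Using $O(\gamma^{-4j-2}\log(nW/\delta))$ repetitions with fresh labels, estimate the left side within $\gamma^{j+1}$ for all $v$. Do this for each $\theta=\gamma^j2^{-i}$ with $0\le i\le\log_2W+O(1)$.

For each $v$, take the smallest $\theta$ whose estimate is at least $\gamma^j/4$, and output that estimate divided by $\theta$. Output zero if no $\theta$ qualifies.

If $G_v=0$, no $\theta$ qualifies. If $G_v\ge1$, some $\theta$ has $\theta G_v\in(\gamma^j/2,\gamma^j]$, and it qualifies. The selected $\theta$ therefore has $\theta G_v\in[\gamma^j/8,\gamma^j]$, and the relative error is $O(\gamma)$. ∎

### C.2 Proof of Proposition 4.3

**Rectangles.** Let $\mathcal R$ be a list of pairs $(X,Y)$ of vertex sets, which we call *rectangles*. Define
$$m_{\mathcal R}(A)=\sum_{(X,Y)\in\mathcal R}\ \sum_{u,v\in A,\ u\ne v}1_X(u)1_Y(v).$$
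Let $T_j^{\mathcal R}$ be $T_j$ with each entry $c_A$ multiplied by $m_{\mathcal R}(A)$. It is a sum of $O(|\mathcal R|)$ tensors, each obtained by restricting two modes of $T_j$. So a gradient query to it costs $O(|\mathcal R|)$ gradient queries to $T_j$.

We construct lists $\mathcal R_t$, starting with $\mathcal R_0=\{(V,V)\}$. Write $m_t=m_{\mathcal R_t}$ and $M_t=\sum_Ac_Am_t(A)$. At stage $t$, gradient queries give integers $d_t(v)$ with
$$\sum_{A\ni v}c_Am_t(A)\le d_t(v)\le3\sum_{A\ni v}c_Am_t(A).$$
Stop if $d_t=0$. Otherwise apply Lemma A.4 to $L$ and $d_t$, with $\phi$ a small constant multiple of $1/\log n$. This gives vectors $z_i$, clusters, and a core $Z$.

Consider $\zeta=\sum_i\sigma_iz_i\in[-1,1]^V$ with independent random signs $\sigma_i$. We have $\mathbb E\,\zeta^\top L\zeta\le\phi\,d_t(V)$. If $|z_i(u)-z_i(v)|\ge1/4$ for some $i$, then $|\zeta_u-\zeta_v|\ge1/4$ with probability at least $1/2$. Hence there are $O(\log n)$ such vectors $\zeta$ that together separate all these pairs and satisfy
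$$\sum_\zeta\zeta^\top L\zeta=O(\phi\log n)\,d_t(V).$$
Finding them takes no queries. Partition $[-1,1]$ into sixteen intervals of length $1/8$. The list $\mathcal R_{t+1}$ contains two kinds of rectangles:

- $(X\setminus Z,\,Y)$ for each $(X,Y)\in\mathcal R_t$;
- $(\{u:\zeta_u\in P\},\{v:\operatorname{dist}(\zeta_v,P)\ge1/8\})$ for each chosen $\zeta$ and each interval $P$.

The first kind contributes at most $d_t(V\setminus Z)$ to $M_{t+1}$. The second contributes at most $128\sum_\zeta\zeta^\top L_c\zeta$. Since $L_c\preceq L$ and $d_t(V)\le3rM_t$, our choice of $\phi$ gives $M_{t+1}\le M_t/2$. The $M_t$ are integers and $M_0=O(W)$. So there are $O(\log(2W))$ stages, and every list has polylogarithmic length.

**Every set of positive weight is assigned.** Put $A$ into $E_t$ if $t$ is the first stage at which $m_t(A)\ge1$ and $A$ lies inside one cluster.

Suppose $m_t(A)\ge1$, witnessed by a pair $(u,v)$, but $A$ lies in no cluster of stage $t$. If $u\notin Z$, the same pair witnesses $m_{t+1}(A)\ge1$. If $u\in Z$, then $z_i(u)\ge3/4$ for some $i$, while $z_i(v')\le1/2$ for some $v'\in A$. So $(u,v')$ lies in a rectangle of the second kind, and again $m_{t+1}(A)\ge1$.

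Initially $m_0(A)\ge1$ whenever $|A|\ge2$, and at the end $M_t=0$. Thus every $A$ with $|A|\ge2$ and $c_A>0$ belongs to exactly one $E_t$.

**Learning one stage.** Fix $t$, $j$ and an accuracy $\eta\in(0,1)$, and write $d=d_t$. Let $c'$ be the restriction of $c$ to the $j$-sets in $E_t$. For each $h\in[j]$, apply Theorem 3.3 to $T_j^{\mathcal R_t}$ with $I=[h]$. Use the known mask that equals $1/m_t(A)$ on $E_t$ and zero elsewhere.

At $(1_X,\dots,1_X)$, the target equals $h!\,(j-h)!\sum_Ac'_A\binom{|A\cap X|}h$. The degrees of the tensor are integers bounded by $(j-1)!\,d_v$. With accuracy $\Theta(\eta)$, we therefore learn each sum $\sum_Ac'_A\binom{|A\cap X|}h$ within $\eta\,d(X)$, for every $X$.

Choose any weights $\widetilde c'\ge0$ on the $j$-sets in $E_t$ that have vertex degrees at most $d$ and match all these estimates within $\eta\,d(X)$. Such weights exist, since $c'$ qualifies. The difference $\Delta=\widetilde c'-c'$ satisfies $\sum_{A\ni v}|\Delta_A|\le2d_v$. It also satisfies
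$$\Big|\sum_A\Delta_A\,\varphi(|A\cap X|)\Big|=O(\eta)\,d(X)\tag{13}$$
for every $X$ and every function $\varphi$ bounded by $O(1)$ with $\varphi(0)=0$. This is because the binomials $\binom{\cdot}{h}$, $h\in[j]$, span such functions on $\{0,\dots,j\}$.

**From sets to real vectors.** Fix $i$ and a cluster $C$ of stage $t$. Every set in $E_t$ that meets $C$ lies inside $C$. For disjoint $X,Y\subseteq C$, put
$$\Gamma(X,Y)=\sum_{A\subseteq C}\Delta_A\cdot\#\{B\subseteq A:|B|=i,\ B\text{ meets both }X\text{ and }Y\}.$$
We have three bounds:
$$|\Gamma(X,Y)|=O(\min\{d(X),d(Y)\}),\qquad|\Gamma(X,Y)|=O(\eta)\,d(X\cup Y),\qquad|\Gamma(X,Y)|=O(\eta)\,d(C\setminus X).\tag{14}$$
The first follows from the degree bound on $\Delta$. The other two follow from (13), by writing the indicator that $B$ meets both sets in two ways:
$$\mathbf 1[B\text{ meets }X]+\mathbf 1[B\text{ meets }Y]-\mathbf 1[B\text{ meets }X\cup Y],$$
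$$\mathbf 1[B\text{ meets }Y]-\mathbf 1[B\subseteq C\setminus X]+\mathbf 1[B\subseteq C\setminus(X\cup Y)].$$

Now let $x\in\mathbb R^C$. The value $Q_B(x)$ is twice the area of the set of pairs $s<s'$ such that $B$ meets both $\{x\le s\}$ and $\{x\ge s'\}$. So the error contributed by $C$ to $Q_{i,j}$ is
$$2\iint_{s<s'}\Gamma(\{x\le s\},\{x\ge s'\})\,ds\,ds'.$$
Let $\nu(a)=d(\{v\in C:|x_v|\ge a\})$, and put $a=\min\{|s|,|s'|\}$ and $b=\max\{|s|,|s'|\}$. The first bound in (14) shows that the integrand is $O(\nu(b))$. It is also $O(\eta\nu(a))$. For this, use the second bound when $s<0<s'$, and otherwise the third bound, exchanging $X$ and $Y$ if necessary.

Splitting the integral at $a=\sqrt\eta\,b$ bounds the absolute error by a constant times
$$\int_0^\infty\sqrt\eta\,b\,\nu(b)\,db+\int_0^\infty\frac a{\sqrt\eta}\,\eta\,\nu(a)\,da=\sqrt\eta\sum_{v\in C}d_vx_v^2.$$
The error does not change when a constant is subtracted from $x$ on $C$. Summing over the clusters and applying (2), the error of this stage is $O(\sqrt\eta\,\log^4n)\,x^\top Lx$.

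Let $\widetilde c$ be the sum of the weights $\widetilde c'$ over all $t$ and $j$. Taking $\eta$ to be a small constant multiple of $\varepsilon^2/\log^{10}(nW)$ gives the required accuracy. The query bound follows from Theorem 3.3 and Proposition 4.2, dividing the failure probability among the calls. ∎

### C.3 Completing the proof

*Proof of Theorem 4.4.* We follow Algorithm 2, with failure probabilities chosen to total $O(1/n)$.

**A constant-factor Laplacian.** The initial Laplacian $L_0$ dominates $L_c$. In each iteration, Proposition 4.3 and the identity $x^\top L_cx=\sum_jQ_{2,j}(c;x)$ give $-L/4\preceq L_{\widetilde c}-L_c\preceq L/4$. The new Laplacian thus lies between $L_c$ and $L_c+L/2$. After $O(\log(nW))$ iterations,
$$L_c\preceq L\preceq2L_c+\tfrac14n^{-4}\,\mathrm{Id}.$$

The graph of $L_c$ has integer weights and the same components as $H$. So $X$ is a union of components exactly when $1_X^\top L1_X<1$, and the components are known. The edges of $L$ between components have weighted degrees at most $n^{-3}/4$. Their Laplacian $L'$ therefore satisfies $L'\preceq\frac12n^{-3}\,\mathrm{Id}$.

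For $x\perp\ker L_c$ we have $x^\top L_cx\ge n^{-2}\|x\|_2^2$. This follows from Cauchy–Schwarz along a path joining the extreme values of $x$ in each component. Since $L-L'$ vanishes on $\ker L_c$, we conclude that
$$L_c\preceq2(L-L')\preceq6L_c.$$

**Reconstructing the values.** Use this Laplacian in the last call to $\mathsf{Refine}$. By (11), we obtain every $Q_{i,j}(c;x)$ within $\varepsilon'Q_H(x)$, where $\varepsilon'$ is as small a constant multiple of $\varepsilon$ as we wish.

For the energy profile, Möbius inversion gives $Q_e=\sum_{A\subseteq e}\sum_{B\subseteq A}(-1)^{|A\setminus B|}Q_B$, where $Q_B=0$ for $|B|\le1$. Therefore
$$Q_H(x)=\sum_{2\le i\le j\le r}(-1)^{j-i}\,Q_{i,j}(c;x)\qquad(x\in\mathbb R^V).$$
For the cut profile, substitute (10) into $2g(X)=g(X)+g(V\setminus X)-g(V)$ to obtain
$$Q_H(1_X)=\frac12\sum_{j=2}^r(-1)^j\,Q_{j,j}(c;1_X)\qquad(X\subseteq V).$$
Replacing $c$ by $\widetilde c$ in the relevant formula gives a known function $\widetilde Q$ with $|\widetilde Q-Q_H|\le(\varepsilon/8)Q_H$. This holds on $\mathbb R^V$ for the energy oracle, and on $\{0,1\}^V$ for the cut oracle.

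**The output.** Without further queries, choose a nonnegatively weighted hypergraph $H'$ of rank at most $r$ satisfying $|\widetilde Q-Q_{H'}|\le(\varepsilon/8)Q_{H'}$ on the same domain. One exists, since $H$ qualifies. Let $\widetilde H$ be an $\varepsilon/8$-spectral sparsifier of $H'$ from Theorem 2.3. It has $O(n\log n/\varepsilon^2)$ hyperedges, and on that domain
$$(1-\varepsilon)Q_H\le\frac{(1-\varepsilon/8)^2}{1+\varepsilon/8}\,Q_H\le Q_{\widetilde H}\le\frac{(1+\varepsilon/8)^2}{1-\varepsilon/8}\,Q_H\le(1+\varepsilon)Q_H.\qquad∎$$
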